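# How Many Generalized Linear Models Can One Design Serve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximin $\Phi_p$-efficient design for a generalized linear model (GLM) is usually computed from a list of $m$ model specifications. Mixing their local optimal designs guarantees efficiency $1/m$. We ask for the best guarantee that holds for every list. We answer this for first-order models in $d$ factors that are most informative at the centre of the region, with arbitrary links and slopes. For estimating the direction of the slope vector, we find the guarantee exactly on the ball, and within a factor $1-1/d$ on the cube, for all $d$, $m$ and $p$. On the cube, the number of models that one design can serve has order $d$ for $p<1$, $d/\log^2 d$ for $p=1$, and $d^{1/p}$ for $p>1$. The D-optimality results extend to the full coefficient vector. We also show that the log-sum-exp design of Li, Kang and Deng has a lower threshold: under D-optimality on the cube it is $\sqrt d$ instead of $d$.

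## 1. Introduction

The information that an experiment provides about a GLM depends on the link, the linear predictor and the coefficients, which are uncertain when the experiment is planned. One remedy is to average a criterion over candidate models, or to combine their local optimal designs (Woods et al., 2006; Dror and Steinberg, 2006). Another is to optimize the worst case (Sitter, 1992; Dette, 1997; King and Wong, 2000). Li, Kang and Deng (2020) take a finite set $\mathcal M'$ of $m$ specifications and seek to maximize the smallest $\Phi_p$-efficiency over it. Their Mm-$\Phi_p$ design minimizes a log-sum-exp relaxation of this objective. In one example they draw 100 sets of six logit and probit models, and the worst-case D-efficiency never falls below 0.68.

This suggests a question: what efficiency can be promised before the list of models is seen? The only general bound we know that does not deteriorate as the coefficients grow is $1/m$, obtained by mixing local optimal designs. Braess and Dette (2007) use such mixtures to bound a maximin criterion when one parameter enters nonlinearly. Yang, Mandal and Majumdar (2016) bound efficiency losses in factorial experiments through the range of the GLM weights, and such bounds become weak for steep responses. Radloff and Schwabe (2018a,b) find local D-optimal designs on the ball and leave maximin designs there for future work.

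In this work we determine the best guarantee for first-order models that are most informative at the centre of the region. Logit and probit models with nominal response probability $1/2$ at the centre are examples. Under D-optimality the guarantee has order $\min(1,d/m)$, however large and however different the slopes are.

The key idea is that one run can be fully informative for several models, by lying on the central hyperplane of each. The difficulty is that such runs must also be well spread inside every hyperplane. We achieve this by ordering the models at random and intersecting their hyperplanes in that order. Each model then receives an average of matrices with one common, prescribed spectrum. Averaging over orders is the device of Shapley (1953). Placing a point of the cube near many hyperplanes is a theme of discrepancy theory (Spencer, 1985), which Harshaw et al. (2024) use for covariate balance. On the cube we also use a theorem of Ball and Prodromou (2009).

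The main contributions are as follows. First, we obtain closed formulas for the guarantee, with designs that attain it and logistic models showing that it cannot be improved. Second, we find a phase transition at A-optimality on the cube. Third, we locate the list size at which the Mm-$\Phi_0$ design can stop being nearly maximin. Beyond that size its worst-case efficiency can tend to 0 while the maximin efficiency tends to 1.

Section 2 states the guarantees, and Section 3 constructs the designs. Section 4 treats the Mm-$\Phi_p$ design. Section 5 gives examples, and Section 6 closes with a discussion. The proofs are in the Appendix.

## 2. The Guaranteed Efficiency and Its Properties

Let $d\ge2$, $n=d-1$ and $l=d+1$. The experimental region $\Omega$ is the Euclidean unit ball $B_d$ or the cube $Q_d=[-1,1]^d$. A design $\xi$ is a probability measure on $\Omega$. For finitely many models, Carathéodory's theorem allows it to be taken finitely supported.

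Model $M_j$ has link $h_j$, basis $g(x)=(1,x^\top)^\top$, nominal intercept $\beta_{j0}$ and nominal slope vector $b_j\ne0$. All $l$ coefficients are estimated. The Fisher information is

$$
I_j(\xi)=\int w_j(x)\,g(x)g(x)^\top\,d\xi(x),
$$

where $w_j(x)$ is a positive continuous function of $\beta_{j0}+b_j^\top x$. Rescaling $w_j$ does not change efficiencies, so we set $w_j(0)=1$. Then $w_j=1$ on the hyperplane $H_j=b_j^\perp$.

We call $M_j$ **centred** if $w_j\le1$ on $\Omega$. Logit and probit models with $\beta_{j0}=0$ are centred. For the logit link, $w_j(x)=\operatorname{sech}^2(b_j^\top x/2)$. Corollary 2 relaxes this condition, and Example 3 shows that it cannot simply be dropped.

### 2.1 The Guaranteed Efficiency

For a positive definite $q\times q$ matrix $C$, put

$$
\varphi_p(C)=\left(q^{-1}\operatorname{tr}C^{-p}\right)^{-1/p},\qquad 0<p<\infty .
$$

The limits are $\varphi_0(C)=(\det C)^{1/q}$ and $\varphi_\infty(C)=\lambda_{\min}(C)$. Set $\varphi_p=0$ on singular matrices, and identify vectors with diagonal matrices. Each $\varphi_p$ is concave, homogeneous, increasing in the Loewner order and orthogonally invariant, and $\varphi_p(C)\le q^{-1}\operatorname{tr}C$ (Pukelsheim, 1993, Chapter 6). If $C$ is the information matrix for the functions of interest $f(\beta)$, the criterion of Li et al. (2020) is $\Phi_p=1/\varphi_p(C)$. The values $p=0,1,\infty$ give D-, A- and E-optimality.

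We first take $f(\beta)$ to be the **direction** $b/|b|$ of the slope vector. This is the direction of steepest change of the response, and its meaning does not depend on the link. Section 2.3 treats $f(\beta)=\beta$.

Let the columns of $U_j$ be an orthonormal basis of $H_j$, so that $U_j^\top b/|b|$ gives local coordinates for the direction. Up to the constant $|b_j|^2$, its $n\times n$ information matrix $C_j(\xi)$ satisfies

$$
u^\top C_j(\xi)u=\min_{\alpha,\gamma\in\mathbb R}\int w_j(x)\left(u^\top U_j^\top x+\alpha+\gamma\, b_j^\top x\right)^2d\xi(x). \tag{2.1}
$$

This is the usual Schur complement, extended to singular $I_j(\xi)$. It is concave and upper semicontinuous in $\xi$ (Pukelsheim, 1993, Chapter 3). The efficiency of $\xi$ under $M_j$ is

$$
\operatorname{eff}_j(\xi)=\varphi_p(C_j(\xi))/\varphi_j^*,\qquad \varphi_j^*=\max_\zeta\varphi_p(C_j(\zeta)).
$$

We define the **guaranteed efficiency** as

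$$
G_p(\Omega,m)=\inf_{\mathcal M'}\ \max_\xi\ \min_{1\le j\le m}\operatorname{eff}_j(\xi), \tag{2.2}
$$

where $\mathcal M'$ ranges over all sets of $m$ centred models. Mixing local optimal designs gives $G_p\ge1/m$.

### 2.2 Sharp Values on the Ball and the Cube

Put $r=p/(p+1)$, with $r=1$ when $p=\infty$, and put $c_k=\min(k,m)/m$.

**Theorem 1 (Ball).** *For all $d\ge2$, $m\ge1$ and $p\in[0,\infty]$,*

$$
G_p(B_d,m)=\varphi_r(c_1,\dots,c_n).
$$

In particular, the guaranteed D-efficiency is $(m!/m^m)^{1/n}$ for $m\le n$ and $(n!)^{1/n}/m$ for $m\ge n$. For $m\ge n$, the guaranteed E-efficiency is $n/\{m(1+\frac12+\dots+\frac1n)\}$.

For the cube, let $s=\min(m,\lfloor d/2\rfloor)$ and define

$$
\tau_k=\begin{cases}k(k+1),&1\le k<s,\\ s(d-s),&s\le k\le n,\end{cases}
\qquad\quad
K_p(d,m)=\frac{\varphi_r(\tau_1,\dots,\tau_n)}{mn}. \tag{2.3}
$$

**Theorem 2 (Cube).** *For all $d\ge2$, $m\ge1$ and $p\in[0,\infty]$,*

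$$
\left(1-\frac1d\right)K_p(d,m)\le G_p(Q_d,m)\le K_p(d,m).
$$

Since $K_\infty=1/m$, the mixture bound is exact for E-optimality on the cube. In both theorems the upper bound comes from logistic models alone. It even bounds their average efficiency, so it also limits the eff-compromise design of Li et al. (2020) with a uniform prior.

**Corollary 1 (Number of Models Served).** *Fix $p<\infty$. Let $N=d$ on the ball, and on the cube let*

$$
N=\begin{cases}d,&0\le p<1,\\ d/\log^2d,&p=1,\\ d^{1/p},&p>1.\end{cases}
$$

*Then $G_p(\Omega,m)\asymp\min(1,N/m)$, with constants depending only on $p$. As $d\to\infty$, $G_p(\Omega,m)\to1$ if and only if $m=o(N)$. If $m/d\to\alpha\in(0,\infty)$, then*

$$
G_0(B_d,m)\to\begin{cases}e^{-\alpha},&\alpha\le1,\\ 1/(e\alpha),&\alpha\ge1,\end{cases}
\qquad
G_0(Q_d,m)\to\begin{cases}e^{-2\alpha}\alpha^\alpha(1-\alpha)^{1-\alpha},&\alpha\le\frac12,\\ 1/(4e\alpha),&\alpha\ge\frac12.\end{cases}
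$$

The lower bound on the cube also allows the link, the intercept and the set of active factors to be uncertain together.

**Corollary 2 (Uncertain Linear Predictors).** *Suppose that $w_j(0)\ge\rho\max_\Omega w_j$ for every $j$. On the cube, let each $M_j$ be first order in its own subset of at least $d_0\ge2$ factors. Then some design has efficiency at least $\rho(1-1/d_0)K_p(d_0,m)$ for all $m$ models. On the ball, with all factors present, some design has efficiency at least $\rho\,G_p(B_d,m)$ for all $m$ models.*

For logistic models with intercepts in $[-1,1]$, one may take $\rho=0.78$.

### 2.3 Estimating All Regression Coefficients

Let $\operatorname{eff}^\beta_j$ and $G_p^\beta$ denote the efficiency and the guarantee (2.2) when $f(\beta)=\beta$.

**Theorem 3.** *On both the ball and the cube:*

1. *$G_0^\beta(\Omega,m)=G_0(\Omega,m)\exp\{O(d^{-1}\log(md))\}$, with an absolute implied constant.*
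2. *$G_p^\beta(\Omega,m)=1/m$ for every $p>0$.*

Thus the limits in Corollary 1 also hold for ordinary D-optimality. Part 2 has a simple cause. For a steep model and $p>0$, the criterion is dominated by the variance of the estimate of $|b|$, so it effectively concerns one parameter.

## 3. Construction of the Designs

The construction uses two lemmas. Write $P_V$ for the orthogonal projector onto $V$. A design is symmetric if it is invariant under $x\mapsto-x$.

**Lemma 1 (Ball and Prodromou, 2009).** *For every subspace $V\subset\mathbb R^d$ there is a symmetric design $\mu_V$ on $V\cap Q_d$ with $\int xx^\top d\mu_V\succeq P_V$.*

**Lemma 2.** *Let $t=\min(m,n)$. There are subspaces $V_S$, indexed by the sets $S\subset\{1,\dots,m\}$ with $1\le|S|\le t$, such that $\dim V_S=d-|S|$, $V_{\{j\}}=H_j$, and $V_T\subset V_S$ whenever $S\subset T$.*

If the $b_j$ are in general position, then $V_S=\bigcap_{j\in S}H_j$.

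Next we choose probabilities $\pi_1,\dots,\pi_n$. On the ball, take $\pi_k\propto c_k^{-r}$. On the cube, take

$$
\pi_k=\frac{y_k-y_{k-1}}{c_k},\qquad y_0=0,\qquad y_k=\frac{\tau_k^{1-r}}{m\sum_{i=1}^n\tau_i^{-r}}. \tag{3.1}
$$

The latter weights vanish for $k>s$, and $s\le t$. The design is the distribution of the following random point.

**Algorithm 1 (Random-Order Design).**

1. Draw a uniform permutation $\sigma$ of the models. Put $S_k=\{\sigma(1),\dots,\sigma(\min(k,m))\}$ for $1\le k\le n$.
2. For $k<t$, let $u_k$ be a unit vector in $V_{S_k}$ orthogonal to $V_{S_{k+1}}$. Let $u_t,\dots,u_n$ be an orthonormal basis of $V_{S_t}$ that depends only on the set $S_t$.
3. Draw $k$ from $\pi$, independently of $\sigma$.
4. On the ball, return $u_k$ with a random sign. On the cube, return a point drawn from $\mu_{V_{S_k}}$.

This design attains the lower bounds in Theorems 1 and 2. It does not use the links or the lengths $|b_j|$. A run at level $k$ is fully informative for $\min(k,m)$ models. High levels are shared by more models, while low levels supply the directions that the intersections miss.

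## 4. Connection to the Mm-$\Phi_p$ Design

The Mm-$\Phi_p$ design minimizes $\log\sum_j\exp\{1/\operatorname{eff}_j(\xi)\}$. By the log-sum-exp inequalities of Li et al. (2020), its worst-case efficiency for centred models is at least $(1/G_p+\log m)^{-1}$. This bound is weak when $G_p$ is close to 1. The next theorem shows when the relaxation causes a real loss. As before, $\Phi_0=\lim_{p\to0}\Phi_p$.

**Theorem 4 (Threshold of the Mm-$\Phi_0$ Design).** *Let $\Omega=Q_d$ and $p=0$, with $f(\beta)$ either the direction or the full coefficient vector. Let $d\to\infty$ and $m=m(d)$.*

1. *If $m/\sqrt d\to0$, the worst-case efficiency of every Mm-$\Phi_0$ design tends to 1, uniformly over all sets of $m$ centred models.*
2. *If $m/\sqrt d\to\infty$ and $m\le d^2$, there are sets of $m$ centred logistic models whose maximin efficiency tends to 1, while the worst-case efficiency of every Mm-$\Phi_0$ design tends to 0.*

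Near the threshold, the mechanism in part 2 is as follows. Serving one particular model costs each of the others an efficiency of order $m/d$. The maximin criterion accepts this small cost. The log-sum-exp criterion adds the costs, obtains $m^2/d$, and neglects that model.

The standard remedy applies. Replacing $1/\operatorname{eff}_j$ by $T/\operatorname{eff}_j$ gives the bound $(1/G_p+T^{-1}\log m)^{-1}$. Any choice with $T/\log m\to\infty$ therefore recovers the thresholds of Corollary 1.

## 5. Examples

*Example 1.* Table 1 evaluates the formulas for six models, where the mixture bound is 0.17.

**Table 1.** $G_p(B_d,6)$ and $K_p(d,6)$ under D-, A- and E-optimality.

| $d$ | Ball, D | Ball, A | Ball, E | Cube, D | Cube, A | Cube, E |
|---|---|---|---|---|---|---|
| 10 | 0.63 | 0.57 | 0.51 | 0.27 | 0.22 | 0.17 |
| 30 | 0.87 | 0.83 | 0.77 | 0.52 | 0.33 | 0.17 |
| 100 | 0.96 | 0.94 | 0.92 | 0.77 | 0.50 | 0.17 |

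*Example 2.* A high efficiency on a discretized coefficient set can be misleading. Consider all centred logistic models on $Q_d$ with slopes in $[-1,1]^d$, and let $b$ be uniform on this box. Hyperplane sections of a cube of side one have volume at most $\sqrt2$ (Ball, 1986), so $b^\top x$ has density at most $1/(\sqrt2|x|)$. Since $\int\operatorname{sech}^2(\eta/2)\,d\eta=4$,

$$
\mathbb E\left\{|x|^2\operatorname{sech}^2(b^\top x/2)\right\}\le2\sqrt{2d}\qquad\text{for }x\in Q_d .
$$

By (A.1) and (A.2) below, every design has worst-case efficiency at most $2\sqrt{2d}/n$ over the box. Yet for fixed $p<1$, Corollary 1 shows that **every** surrogate set of size $o(d)$ has maximin efficiency tending to 1. Every surrogate set of size $o(d^{3/2})$ overstates the true value by an unbounded factor.

*Example 3.* On $Q_d$, take logistic models with linear predictors $R(x_1-j/m)$, for $j=1,\dots,m$. They are not centred. Scale each weight to have maximum 1. Then $\varphi_j^*=1$ and $\operatorname{eff}_j(\xi)\le\int w_j\,d\xi$. As $R\to\infty$, $\sum_jw_j\le1+o(1)$ uniformly, so the maximin efficiency tends to $1/m$.

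## 6. Discussion

For centred first-order GLMs, additional factors make a finite list of specifications cheaper to protect against. The gain depends on the region and on the criterion. The extremal lists in our proofs have very large, nearly parallel slope vectors, so a given list may allow much higher efficiency than the guarantee.

Several questions remain. First, we have not removed the factor $1-1/d$ in Theorem 2. Second, Theorem 4 treats only D-optimality, and does not describe the window $m\asymp\sqrt d$. Third, the construction relies on the most informative sets being hyperplanes. It does not cover the quadratic and interaction terms in the examples of Li et al. (2020).

## Appendix

**Proof of Lemma 1.** The result is due to Ball and Prodromou, and we include a proof for completeness. Use induction on $\dim V$, the case $V=\{0\}$ being trivial.

For a design $\mu$ on $V\cap Q_d$, let $\Sigma_\mu$ be its second-moment operator on $V$. By the minimax theorem, $\operatorname{tr}(A\Sigma_\mu)$ has a saddle point $(\mu,A)$, where $A\succeq0$ ranges over the operators on $V$ of trace one. Its value is

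$$
\lambda=\lambda_{\min}(\Sigma_\mu)=\max_{x\in V\cap Q_d}x^\top Ax .
$$

If $A$ is singular, its range $V'$ is a proper subspace of $V$. Integrating $x^\top Ax$ against $\mu_{V'}$ gives $\lambda\ge1$.

If $A$ is nonsingular, then $\operatorname{tr}\{A(\Sigma_\mu-\lambda P_V)\}=0$ forces $\Sigma_\mu=\lambda P_V$. Also, $\mu$ is carried by maximizers of a strictly convex function, hence by vertices of $V\cap Q_d$. A vertex has at least $\dim V$ coordinates equal to $\pm1$. Taking traces gives $\lambda\ge1$. Finally, symmetrize $\mu$. ∎

**Proof of Lemma 2.** Approximate $(b_1,\dots,b_m)$ by tuples in which any $t$ vectors are linearly independent, and form the intersections of their hyperplanes. By compactness of the Grassmannians, all these subspaces converge along a subsequence. Dimensions and inclusions pass to the limit, and the limit for $S=\{j\}$ is $H_j$. ∎

We record three facts. First,

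$$
U_j^\top\Big(\int_{H_j}xx^\top d\xi\Big)U_j\ \preceq\ C_j(\xi)\ \preceq\ U_j^\top\Big(\int w_j\,xx^\top d\xi\Big)U_j, \tag{A.1}
$$

where the left inequality requires $\xi$ to be symmetric. For the right one, take $\alpha=\gamma=0$ in (2.1). For the left one, restrict the integral to $H_j$, where the term in $\gamma$ vanishes and symmetry makes $\alpha=0$ optimal.

Second, for a centred model,

$$
\varphi_j^*=1/n\ \text{ on }B_d,\qquad 1\le\varphi_j^*\le d/n\ \text{ on }Q_d. \tag{A.2}
$$

The upper bounds follow by taking traces in (A.1). The lower bounds come from the uniform design on the unit sphere of $H_j$ and from $\mu_{H_j}$.

Third, $\tau_k$ is nondecreasing, and

$$
c_k\sum_{i=k}^n\frac1{\tau_i}\le\frac1m,\qquad\text{with equality for }k\le s. \tag{A.3}
$$

For $k\le s$ the sum telescopes to $1/k$. For $k>s$ it equals $(d-k)/\{s(d-s)\}$, which is at most $1/m$ if $s=m$, and at most $1/k$ if $s=\lfloor d/2\rfloor$.

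**Lemma 3.** *For an $n\times n$ matrix $C\succeq0$ and $a\in(0,\infty)^n$,*

$$
\varphi_p(C)\le\varphi_r(a)\cdot\frac1n\sum_{i=1}^n\frac{C_{ii}}{a_i}.
$$

*Equality holds if $C$ is diagonal with $C_{ii}\propto a_i^{1-r}$.*

*Proof.* Assume that $C$ is nonsingular, and put $y_i=C_{ii}$. Averaging over conjugations by diagonal sign matrices gives $\varphi_p(C)\le\varphi_p(y)$. For $0<p<\infty$, Hölder's inequality gives

$$
\frac1n\sum_i a_i^{-r}\le\Big(\frac1n\sum_i\frac{y_i}{a_i}\Big)^r\Big(\frac1n\sum_iy_i^{-p}\Big)^{1-r},
$$

with equality when $y_i\propto a_i^{1-r}$. Since $p(1-r)=r$, this is the claim. The cases $p=0$ and $p=\infty$ follow by taking limits. ∎

### Proof of Theorems 1 and 2

*Lower bounds.* The weights (3.1) are nonnegative. By the equality in (A.3),

$$
\sum_k\pi_k=m\sum_k(y_k-y_{k-1})\sum_{i\ge k}\frac1{\tau_i}=m\sum_i\frac{y_i}{\tau_i}=1 .
$$

Let $\xi$ be the design of Algorithm 1. It is symmetric, and a point at level $k$ lies in $H_j$ for every $j\in S_k$. The vectors $u_1,\dots,u_n$ form an orthonormal basis of $H_{\sigma(1)}$, and $u_k,\dots,u_n$ span $V_{S_k}$ for $k\le t$.

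Put $F_k=u_ku_k^\top$ on the ball and $F_k=P_{V_{S_k}}$ on the cube. Given $\sigma$ and $k$, the second-moment matrix of the returned point dominates $F_k$. Moreover, $F_k$ is unchanged when the first $|S_k|$ entries of $\sigma$ are reordered. Hence

$$
\mathbb E\left[1\{j\in S_k\}F_k\right]=|S_k|\,\mathbb E\left[1\{\sigma(1)=j\}F_k\right]=c_k\,\mathbb E\left[F_k\mid\sigma(1)=j\right].
$$

By (A.1),

$$
C_j(\xi)\succeq\mathbb E\Big[U_j^\top\Big(\sum_k\pi_kc_kF_k\Big)U_j\ \Big|\ \sigma(1)=j\Big]. \tag{A.4}
$$

The spectrum of the matrix inside this expectation does not depend on $\sigma$.

On the ball, its eigenvalues are $\pi_kc_k\propto c_k^{1-r}$. Concavity and the equality case of Lemma 3 give $\varphi_p(C_j(\xi))\ge\varphi_r(c)/n$.

On the cube, its eigenvalues are $\sum_{k\le i}\pi_kc_k=y_i$. The same argument gives $\varphi_p(C_j(\xi))\ge\varphi_p(y)=K_p(d,m)$.

Dividing by $\varphi_j^*$ and using (A.2) proves both lower bounds.

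*Upper bounds.* Index the coordinates by $0,1,\dots,n$. Take centred logistic models with

$$
b_j=\epsilon^{-d}\left(1,\ \epsilon j,\ (\epsilon j)^2,\dots,(\epsilon j)^n\right)^\top,\qquad j=1,\dots,m, \tag{A.5}
$$

and let $\epsilon\to0$. All the $H_j$ converge to $\{x_0=0\}$, so we may choose each $U_j$ to converge to the last $n$ coordinate vectors.

Let $a=c$ on the ball and $a=\tau$ on the cube. Put

$$
W_\epsilon=\frac1m\sum_jw_j,\qquad \Psi(x)=\sum_{i=1}^n\frac{x_i^2}{a_i}.
$$

By Lemma 3 and (A.1), uniformly over all designs $\xi$,

$$
\frac1m\sum_j\varphi_p(C_j(\xi))\le\frac{\varphi_r(a)}n\max_{x\in\Omega}W_\epsilon(x)\Psi(x)+o(1). \tag{A.6}
$$

Let $x^\epsilon$ attain the maximum. Consider any sequence along which $x^\epsilon\to x$ and each $b_j^\top x^\epsilon$ converges in $[-\infty,\infty]$. If $x=0$, the maximum tends to zero. Otherwise, let $x_k$ be the first nonzero coordinate of $x$.

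We claim that at most $k$ of the numbers $b_j^\top x^\epsilon$ have finite limits. Suppose that $k+1$ of them do. The polynomial $z\mapsto\sum_ix_i^\epsilon z^i$ is then $O(\epsilon^d)$ at $k+1$ of the nodes $\epsilon j$. Its divided difference of order $k$ at these nodes is therefore $O(\epsilon^{d-k})$, which tends to zero. But this divided difference equals $x_k^\epsilon+O(\epsilon)$, which tends to $x_k\neq0$. This proves the claim.

It follows that $W_\epsilon(x^\epsilon)\to0$ if $k=0$. If $k\ge1$, then

$$
\lim W_\epsilon(x^\epsilon)\Psi(x^\epsilon)\le c_k\sum_{i\ge k}\frac{x_i^2}{a_i}.
$$

On the ball the right side is at most 1, because $c_i$ is nondecreasing. On the cube it is at most $1/m$, by (A.3). By (A.6) and (A.2), the average efficiency of every design is at most $\varphi_r(c)+o(1)$ on the ball and $K_p(d,m)+o(1)$ on the cube. ∎

### Proof of Corollary 1

On the ball, the case $p=0$ follows from the formulas after Theorem 1 and Stirling's formula. For $0<r<1$,

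$$
G_p^{-r}=1+\frac1n\sum_{k\le\min(m,n)}\left\{(m/k)^r-1\right\}.
$$

The sum has order $m$ for $2\le m\le n$, and order $n(m/n)^r$ for $m>n$. This proves the claims for the ball.

On the cube it suffices to study $K_p$. If $s=1$, then $K_p=1/m$. In general,

$$
K_p\le K_0\le\frac{s(d-s)}{mn}.
$$

Hence $K_p=O(d/m)$, and $K_p\to1$ forces $m=o(d)$. For $0<r<1$, (2.3) gives

$$
K_p^{-r}=m^rn^{r-1}\sum_{k<s}\{k(k+1)\}^{-r}+\Big(\frac ms\Big)^r\Big(\frac{d-s}n\Big)^{1-r}.
$$

The last term has order $\max(1,m/d)^r$, and tends to 1 if $m=o(d)$. For $s\ge2$, the sum has order $s^{1-2r}$, $\log s$ or $1$, according as $p<1$, $p=1$ or $p>1$. The first term then has order

$$
(m/s)^r(s/d)^{1-r},\qquad (m/d)^{1/2}\log s,\qquad (m/d^{1/p})^r,
$$

respectively. In the middle case, $\log s\asymp\log d$ when $m\ge\sqrt d$, and the term tends to zero when $m<\sqrt d$. This gives the stated orders and thresholds for $p>0$. For $p=0$, combine $K_0\ge K_{1/2}$ with the upper bound above.

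Finally, let $m/d\to\alpha$ and $\kappa=\min(\alpha,1/2)$. Stirling's formula gives

$$
K_0=\frac{\left[(s-1)!\,s!\,\{s(d-s)\}^{d-s}\right]^{1/n}}{mn}\to\frac1\alpha\Big(\frac\kappa e\Big)^{2\kappa}\{\kappa(1-\kappa)\}^{1-\kappa},
$$

which is the stated limit. ∎

### Proof of Corollary 2

The lower bound in (A.1) does not use centring. The upper bounds in (A.2) grow by at most the factor $1/\rho$. This proves the claim for the ball.

On the cube, let $M_j$ use the factor set $A_j$, and extend $b_j$ by zeros. Run Algorithm 1 in $\mathbb R^d$, with the weights (3.1) computed for $(d_0,m)$. The matrix inside (A.4) has eigenvalues $y_1\le\dots\le y_{d_0-1}$, followed by further copies of $y_{d_0-1}$.

The bound (A.4) holds for $M_j$ after compression to $H_j\cap\mathbb R^{A_j}$, which has dimension at least $d_0-1$. By Cauchy interlacing, compression does not decrease the $i$th smallest eigenvalue. The compressed matrix therefore has $\varphi_p$-value at least $\varphi_p(y_1,\dots,y_{d_0-1})=K_p(d_0,m)$. Concavity and the trace bound $\varphi_j^*\le\rho^{-1}|A_j|/(|A_j|-1)$ complete the proof. ∎

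### Proof of Theorem 3

We first compare the two D-efficiencies.

**Lemma 4.** *Let $p=0$.*

1. *For every design $\xi$ there is a design $\xi'$ with $\operatorname{eff}_j^\beta(\xi')^l\ge(eml)^{-2}\operatorname{eff}_j(\xi)^n$ for all $j$.*
2. *For a centred logistic model with $|b_j|\ge1$, every design satisfies $\operatorname{eff}_j^\beta(\xi)^l\le\Lambda d^2\operatorname{eff}_j(\xi)^n$, where $\Lambda$ is an absolute constant.*

*Proof.* D-efficiency is invariant under a change of basis, so use the basis $(1,b_j^\top x,U_j^\top x)$. Then $\det I_j=\det N_j\det C_j$, where $N_j$ is the leading $2\times2$ block.

For part 1, let $\zeta_j$ maximize $\det N_j$, and put

$$
\xi'=\frac nl\,\xi+\frac2{lm}\sum_j\zeta_j .
$$

Then $\det N_j(\xi')\ge(lm)^{-2}\max\det N_j$ and $\det C_j(\xi')\ge(n/l)^n\det C_j(\xi)\ge e^{-2}\det C_j(\xi)$. Also $\max\det I_j\le\max\det N_j\cdot\max\det C_j$. The claim follows.

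For part 2, note that $\det N_j\le\sup_\eta\eta^2\operatorname{sech}^2(\eta/2)\le4$. Draw $y$ from the design that gives the lower bound in (A.2). With an independent random sign, put

$$
x=\Big(1-\frac1d\Big)y\pm\frac{b_j}{d|b_j|^2}\in\Omega .
$$

Here $b_j^\top x=\pm1/d$, and the information matrix is block diagonal. Since $(d/n)^n\le e$, its determinant is at least

$$
\operatorname{sech}^{2l}\Big(\frac1{2d}\Big)\,d^{-2}\Big(1-\frac1d\Big)^{2n}e^{-1}(\varphi_j^*)^n .
$$

This is at least an absolute constant times $d^{-2}(\varphi_j^*)^n$, which proves part 2. ∎

*Part 1 of the theorem.* Lemma 4(1) gives $G_0^\beta\ge(eml)^{-2/l}G_0$. For the models (A.5), the maximin efficiency for the direction is at most $(d/n)G_0+o(1)$ as $\epsilon\to0$. Lemma 4(2) and $G_0\ge1/m$ then give

$$
G_0^\beta\le\left(e\Lambda d^2G_0^n\right)^{1/l}\le\left(e\Lambda d^2m^2\right)^{1/l}G_0 .
$$

*Part 2 of the theorem.* Take centred logistic models with $b_j^\top x=R^jx_1$, and let $R\to\infty$. Put $\psi(\eta)=\eta^2\operatorname{sech}^2(\eta/2)$, with maximum $\psi^*$ at $\eta^*$. The largest eigenvalue of $I_j^{-1}$ is at least the reciprocal of any diagonal entry of $I_j$. Hence

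$$
\Phi_p(\xi,M_j)\ge l^{-1/p}R^{2j}\Big/\int\psi(R^jx_1)\,d\xi .
$$

Now take $x_1=\pm\eta^*R^{-j}$ with equal probabilities. Draw the other coordinates independently of $x_1$, uniformly from the sphere of radius $1/2$. This design has diagonal information and $\Phi_p=(1+o(1))\,l^{-1/p}R^{2j}/\psi^*$. Therefore

$$
\operatorname{eff}_j^\beta(\xi)\le\frac{1+o(1)}{\psi^*}\int\psi(R^jx_1)\,d\xi .
$$

At most one of the numbers $R^j|x_1|$ lies in $(R^{-1/2},R^{1/2})$, and $\psi$ vanishes at $0$ and at infinity. So the $m$ efficiencies sum to at most $1+o(1)$. The mixture bound gives the reverse inequality. ∎

### Proof of Theorem 4

In this proof, $C_j$ denotes the $q\times q$ information matrix for the chosen $f$. It is given by (2.1) with $q=n$, or by $I_j$ with $q=l$. In both cases $\operatorname{tr}C_j(\zeta)\le q+1$ for every design $\zeta$.

Let $\xi$ be an Mm-$\Phi_0$ design, and let $v_j\ge1$ be the reciprocal of its efficiency under $M_j$. Thus $\xi$ minimizes $\sum_je^{v_j}$, and every $C_j(\xi)$ is nonsingular.

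*Part 1.* For any design $\zeta$, concavity gives

$$
C_j((1-\theta)\xi+\theta\zeta)\succeq(1-\theta)C_j(\xi)+\theta C_j(\zeta).
$$

Differentiating the resulting bound on the objective at $\theta=0$ yields the usual necessary condition of the equivalence theorem:

$$
\sum_j\omega_j\operatorname{tr}\{C_j(\xi)^{-1}C_j(\zeta)\}\le q,\qquad\omega_j=\frac{v_je^{v_j}}{\sum_iv_ie^{v_i}}. \tag{A.7}
$$

Label the models so that $v_1$ is largest. Then $\omega_1\ge1/m$. Write $C=C_1(\xi)$.

First take $\zeta=\mu_V$ with $V=\bigcap_jH_j$. Since $\dim V\ge d-m$, each $C_j(\zeta)$ dominates an orthogonal projector $P_j$ of rank $q-m$. By the Cauchy–Schwarz inequality,

$$
T_j:=\operatorname{tr}\{C_j(\xi)^{-1}P_j\}\ge\frac{(q-m)^2}{q+1}\ge q-3m .
$$

By (A.7), $\sum_j\omega_j(T_j-q+3m)\le3m$. All terms are nonnegative, so $T_1\le q+3m^2$.

Next take $\zeta$ locally optimal for $M_1$, with information matrix $C^*$. Then (A.7) gives $\operatorname{tr}(C^{-1}C^*)\le mq$.

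Write $C^*=XX^\top$ with $X=(X_1,X_2)$ square, where the $q-m$ columns of $X_1$ span the range of $P_1$. Let $Y$ be an orthonormal basis of that range. Fischer's inequality gives

$$
v_1^q=\det(X^\top C^{-1}X)\le\det(X_1^\top X_1)\,\det(Y^\top C^{-1}Y)\,\det(X_2^\top C^{-1}X_2).
$$

The three matrices on the right have traces at most $q+1$, $q+3m^2$ and $mq$. By the arithmetic–geometric mean inequality,

$$
v_1\le\frac{(q+1)(q+3m^2)}{(q-m)^2}\;q^{m/q}.
$$

This tends to 1 when $m=o(\sqrt d)$.

*Part 2.* All limits below are as $d\to\infty$.

**Step 1: the models.** Put $k=\lfloor\min(m/2,d^{2/3})\rfloor$, so that $km/d\to\infty$. Split the first $3k$ coordinates into $k$ triples, and let $z(x)\in\mathbb R^k$ list the sums of the triples.

Choose $a_1,\dots,a_{m-1}\in\mathbf 1^\perp\subset\mathbb R^k$ so that any $k-1$ of them are linearly independent, and put $a_m=\mathbf 1$. Take centred logistic models with $b_j^\top x=R\,a_j^\top z(x)$. Define

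$$
W=\frac1m\sum_jw_j,\qquad Z=\Big\{x\in Q_d:\max_i|z_i(x)|<0.01\Big\}.
$$

Fix $x\notin Z$ and let $R\to\infty$. If $a_m^\top z(x)\ne0$, then $w_m(x)\to0$. Otherwise $z(x)$ is a nonzero vector of $\mathbf 1^\perp$. It is then orthogonal to at most $k-2$ of $a_1,\dots,a_{m-1}$, so $\lim W(x)\le(k-1)/m<1/2$.

The weights are continuous in $x$ and nonincreasing in $R$, and $Q_d\setminus Z$ is compact. We can therefore fix $R$ so large that all $|b_j|\ge1$ and

$$
w_m(x)<1/d\quad\text{or}\quad W(x)<1/2\qquad\text{for every }x\notin Z. \tag{A.8}
$$

**Step 2: the maximin efficiency tends to 1.** The subspace $L=\{z=0\}$ has dimension $d-k$ and lies in every $H_j$. By (A.1) and (A.2), the design

$$
\Big(1-\frac1d\Big)\mu_L+\frac1{dm}\sum_j\mu_{H_j}
$$

has efficiency at least $(1-1/d)^2(dm)^{-k/n}$ for the direction in every model. This tends to 1 because $m\le d^2$. Lemma 4(1) gives the same conclusion for $f(\beta)=\beta$.

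**Step 3: model $M_m$ needs mass on $Z$.** Permutations within the triples fix every $b_j$. Averaging $\xi$ over them decreases no efficiency, and by optimality it then changes none. So assume that $\xi$ is invariant under these permutations.

Put $\bar w_j=\int w_j\,d\xi$. By (A.1) and (A.2), the efficiency for the direction is at most $(d/n)\bar w_j$. Together with Lemma 4(2), this gives

$$
1/v_j\le\bar w_j+o(1)
$$

for either choice of $f$, uniformly in $j$.

Step 2 and optimality give $m^{-1}\sum_je^{v_j}\le e^{1+o(1)}$. By Jensen's inequality, the average of the $v_j$ tends to 1, and so does the average of the $1/v_j$. Hence

$$
\int(1-W)\,d\xi=o(1). \tag{A.9}
$$

In particular, $\xi(W<1/2)=o(1)$. By (A.8),

$$
1/v_m\le\bar w_m+o(1)\le\xi(Z)+o(1). \tag{A.10}
$$

**Step 4: moving mass out of $Z$ helps the other models.** By invariance, $I_j(\xi)$ is block diagonal in a suitable orthonormal basis. The sum-zero plane of triple $i$ carries $\gamma_{ji}$ times the identity, where $\gamma_{ji}\le3/2$. The remaining block $J_j$ is the $w_j$-weighted second-moment matrix of $1$, $z/\sqrt3$ and the last $d-3k$ coordinates. The nuisance functions $1$ and $b_j^\top x$ belong to this block. Thus, for either $f$, $\det C_j$ equals $\prod_i\gamma_{ji}^2$ times a function of $J_j$ that is increasing in the Loewner order.

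Form $\xi_\theta$ by moving a fraction $\theta$ of the mass at each $x\in Z$ as follows. Draw one random sign $\varepsilon$. Replace triple $i$ by

$$
0.99\,\varepsilon\,\chi_i+\tfrac13z_i(x)(1,1,1),
$$

where the $\chi_i$ are independent uniform permutations of $(1,1,-1)$. Leave the other coordinates unchanged. The new point lies in $Q_d$, and $\xi_\theta$ is again invariant.

The move replaces $z$ by $z+0.99\,\varepsilon\mathbf 1$. For $j<m$, this leaves $w_j$ unchanged. Because $\varepsilon$ has mean zero, it adds a positive semidefinite matrix to $J_j$.

Before the move, each triple has squared length at most 2.01, because its entries lie in $[-1,1]$ and its sum has absolute value below 0.01. After the move, its projection on the sum-zero plane has squared length $0.99^2\cdot8/3>2.61$. Put $\lambda_j=\int_Zw_j\,d\xi$. Then each $\gamma_{ji}$ with $j<m$ increases by at least $0.3\,\theta\lambda_j$. Since $\gamma_{ji}\le3/2$ and $\xi_\theta\ge(1-\theta)\xi$,

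$$
v_j(\xi_\theta)\le v_j\left(1+\theta\lambda_j/5\right)^{-2k/q}\quad(j<m),\qquad v_m(\xi_\theta)\le\frac{v_m}{1-\theta}.
$$

**Step 5: conclusion.** The design $\xi$ is optimal, so differentiating the resulting bound on the objective at $\theta=0$ gives

$$
v_me^{v_m}\ge\frac{2k}{5q}\sum_{j<m}v_je^{v_j}\lambda_j\ge\frac kq\sum_{j<m}\lambda_j .
$$

Now $\lambda_j\ge\xi(Z)-(1-\bar w_j)$. Combining this with (A.9) and (A.10),

$$
v_me^{v_m}\ge\frac{km}q\Big(\frac1{v_m}-o(1)\Big).
$$

Since $km/q\to\infty$, no subsequence of $v_m$ is bounded. Hence the efficiency $1/v_m$ tends to 0. ∎
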